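# PRICING SKIPPED ANCHORS: SHORT PROOFS OF THE SAFETY BOUNDARY FOR MULTI-TOKEN DRAFTING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In speculative decoding, raising a drafter's match probabilities can raise the number of verifier calls. Anonymous (2026) proved that the loss can be proportional to the proposal cap $K$, even between readouts of the same exact rank. They also proved that an expected accepted length of one is the largest uniform threshold that excludes any loss. We give simpler proofs of both theorems at full strength. First, one explicit family of readouts, whose rank can be read off its entries, supplies both counterexamples. Second, a direct count replaces the value-function proof of safety: a better drafter that skips an anchor saves one call there and pays at most one call for each draft the old drafter accepted there. The proofs use no Bellman recursion, performance-difference identity, perturbation lemma or derivative estimate. The count also identifies the worst-case call ratio as exactly $K$.

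## 1 INTRODUCTION

A speculative decoder checks several drafted tokens in one call to the target model and resumes after the accepted prefix (Leviathan et al., 2023; Chen et al., 2023). One more accepted draft therefore moves the position, or *anchor*, at which the next call starts. Anonymous (2026), hereafter the source paper, proves two central theorems about this effect. Its Theorem 1 shows that a coordinatewise better readout of the same rank can need $\Theta(K)$ times as many calls. Its Theorem 2 locates the threshold below which no improvement is harmful.

Both theorems come from one trade, shown in Figure 1. Suppose the old drafter accepts $L$ drafts at an anchor that the new drafter skips. The new drafter saves that call, but it may have to visit the next $L$ anchors one at a time. It loses at most $L-1$ calls. The loss can reach $K-1$, and its mean is nonpositive when $\mathbb{E}L\le 1$.

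```
anchor      0  |  1   2   3   4   5  |  6
old run     x  |  x   .   .   .   .  |  end
new run     x  |  .   x   x   x   x  |  end
```

Figure 1: The source paper's example for $K=4$, cut into the blocks covered by the old calls. Each x is a call. In the second block, the new run saves one call and pays four.

Our contributions are:

- We prove the same-rank separation from one explicit readout and one union bound (Theorem 1).
- We prove that the threshold one is sharp from the same readout, restricted to four anchors (Theorem 2).
- We prove safety by counting new calls inside old blocks. The resulting inequality also applies above the threshold and gives the optimal worst-case ratio (Theorem 3).

The statements of Theorems 1 and 2 and the match pattern in Figure 1 belong to the source paper. None of its results is assumed. The complete argument is the proof of Theorem 3 together with Appendix A.

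## 2 PROBLEM: READOUTS, RUNS AND CALLS

We work in the source paper's model.

**The readout class.** A frozen target has a representation $h\in\mathbb{R}^d$, written as a row, and logits $hW$. Draft head $j\in\{1,\dots,K\}$ has logits

$$z_j(h)=[h+h\Omega\Gamma_j]W+b_j,\qquad \Omega\in\mathbb{R}^{d\times r},\quad \Gamma_j\in\mathbb{R}^{r\times d}. \tag{1}$$

The *exact joint-rank-two pre-unembedding stratum* consists of the readouts with $r=2$ and

$$\operatorname{rank}\Omega=\operatorname{rank}[\Gamma_1\ \cdots\ \Gamma_K]=\operatorname{rank}[\Omega\Gamma_1\ \cdots\ \Omega\Gamma_K]=2. \tag{2}$$

For $d=3$, each such readout has $6(K+1)$ factor entries.

**A run.** Fix a greedy target path of $N=M+1$ tokens. A prefill call emits the first token, and the run starts at anchor $0$. At an anchor $a<M$, only the first $H_a=\min\{K,M-a-1\}$ drafts are usable. Let $L_a$ be the length of the longest prefix of these drafts that matches the target. One call accepts that prefix, emits one target token and moves to $a+1+L_a$. The run ends at $M$.

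Every call emits exactly one token that is not an accepted draft. The number of calls, including prefill, is therefore

$$C=N-(\text{total number of accepted drafts}). \tag{3}$$

**Fields.** Let $p_{a,j}$ be the probability that head $j$ assigns to its target token at anchor $a$. We call $p$ a *field*. When all drafts are sampled independently, put

$$J(p)=\mathbb{E}C,\qquad S_p(a)=\mathbb{E}L_a=\sum_{k=1}^{H_a}\prod_{j=1}^{k}p_{a,j}.$$

We write $q\ge p$ for coordinatewise dominance. A *root improvement* raises $p_{0,1}$ and changes no other entry. It is *harmful* if it strictly increases $J$. Under *argmax proposals*, each head drafts its most probable token, so the run is that of a field of zeros and ones.

## 3 SKIPPED ANCHORS AND VERIFICATION WORK

We state the two theorems and then prove the inequality behind the threshold.

*Intuition.* Gaining one draft can forfeit $K$ drafts at the next anchor.

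**Theorem 1** (Same-rank separation; Anonymous, 2026, Theorem 1)**.** *Let $K\ge2$, $n\ge1$ and $N=n(K+2)+1$. There exist a frozen binary target with $d=3$ and two $K$-head readouts in the stratum (2), with finite logits, such that $p_{\rm new}\ge p_{\rm old}$ and argmax proposals take*

$$C_{\rm old}=1+2n,\qquad C_{\rm new}=1+n(K+1)$$

*calls. The ratio is $\Theta(K)$, although call cost and factor count are the same. Under independent sampling, the same readouts satisfy $|J(p_i)-C_i|\le1/8$ for $i\in\{{\rm old},{\rm new}\}$.*

*Proof sketch.* Store the desired log-odds in one coordinate of the representation, and use a second coordinate to mark the anchors to be improved. A single weight then switches between the two rows of Figure 1. Appendices A.1 and A.2 give the full proof.

**The break-even point.** *Intuition.* Gaining one draft is worthwhile when at most one is forfeited on average.

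**Theorem 2** (Sharp threshold; Anonymous, 2026, Theorem 2)**.** *Under independent sampling:*

*(i) If $S_p(a)\le1$ at every anchor, then $J(q)\le J(p)$ for all $q\ge p$, with no restriction on $S_q$.*

*(ii) For every $\gamma>1$ and $K\ge2$, there are two finite-logit readouts in the stratum (2) that differ by a harmful root improvement and both have $S(a)<\gamma$ at every anchor. Their probabilities are bounded away from zero and one by a constant depending only on $\gamma$.*

*Proof sketch.* Part (i) is the case $\rho=1$ of Theorem 3. For part (ii), Appendix A.3 reuses the readout of Theorem 1 and lets the skipped anchor accept slightly more than one draft on average.

**The price of a skipped anchor.** *Intuition.* The new run can lose calls only inside an old block whose first anchor it misses.

**Theorem 3** (Skipped-anchor bound)**.** *Let $q\ge p$ be fields with entries in $[0,1]$. Their runs can be coupled so that*

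$$J(q)-J(p)\le\sum_{a=0}^{M-1}w(a)\,\big(S_p(a)-1\big), \tag{4}$$

*where $w(a)$ is the probability that the $p$-run visits $a$ and the $q$-run does not. In particular, if $\rho\ge1$ and $S_p(a)\le\rho$ at every anchor, then*

$$J(q)-1\le\rho\,\big(J(p)-1\big). \tag{5}$$

*Proof.* Take independent uniform variables $U_{a,j}$ on $(0,1)$. Let draft $(a,j)$ match in the $p$-run when $U_{a,j}\le p_{a,j}$, and in the $q$-run when $U_{a,j}\le q_{a,j}$. The two prefix lengths then satisfy $L_a\le L'_a$ at every anchor.

The $p$-run partitions $\{0,\dots,M-1\}$ into blocks $\{a,\dots,a+L_a\}$ and makes one call in each. If the $q$-run visits the first anchor $a$ of a block, it also makes exactly one call in that block, because $L'_a\ge L_a$. Otherwise it makes at most $L_a$ calls there, one for each remaining anchor. Let $E_a$ be the event that only the $p$-run visits $a$. Summing over blocks gives

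$$C_q-C_p\le\sum_{a=0}^{M-1}\mathbf{1}_{E_a}\,(L_a-1).$$

The event $E_a$ is determined by the variables at anchors before $a$, so it is independent of $L_a$. Taking expectations proves (4). Finally, $\sum_a w(a)$ is at most $J(p)-1$, the expected number of nonterminal anchors that the $p$-run visits. This gives (5). ∎

Since $S_p\le K$ always holds, (5) gives $J(q)\le K\,J(p)$ for every dominating pair of fields. Appendix B shows that the constant $K$ cannot be lowered.

**What becomes simpler.** Table 1 compares the arguments step by step.

| Claim | Source paper (Appendices C and H.3) | This paper |
|---|---|---|
| Exact rank two | Two different factorizations; the first needs an exceptional probability for head two | One family containing the columns $(1,\theta)^\top$ and $(1,0)^\top$ |
| Sampling error $1/8$ | A perturbation lemma that follows adaptive queries to the first disagreement | One union bound over all drafts |
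| Safety | Bellman recursion, summation by parts, backward induction and the performance-difference identity | One count over blocks |
| Sharpness | A second construction, bounds on tail value differences and a chain of derivative estimates | The same family and $1+3\varepsilon<1+4\varepsilon$ |
| Upper bound on the ratio | $K+1$ | The optimal $K$, from the same count |

Table 1: Ingredients of the two proofs.

## 4 RELATED WORK

**Local acceptance and total calls.** The source paper contains the only earlier proofs of Theorems 1 and 2 that we know. We keep its periodic match pattern and its device of a binary target whose representation depends only on position. Equation (3) is a form of its accounting identity. It also couples runs through common uniform variables, for a perturbation bound. The new steps here are the block count and the single readout family. Zhao & Cai (2026) model the number of decoding rounds as a Markov reward process. For $K\ge3$ and a class of semi-autoregressive drafters, they show that maximizing each round's expected accepted length can be suboptimal by a factor exceeding $1+1/(3K+9)$. That theorem does not assert coordinatewise dominance or a safety threshold.

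**Greedy parsing.** A deterministic run resembles a longest-match parsing of a text into phrases of length at most $K+1$. Katajainen & Raita (1992) and Békési et al. (1997) analyze the worst case of that heuristic. Counting the phrases of one parsing inside those of another is a familiar technique in this area. We also recall from it a ratio equal to the maximum phrase length minus one, so we claim no novelty for the deterministic factor $K$. Theorem 3 adds the observation that, for random drafts, the count can be averaged to replace the maximum accepted length by its mean. The independence used in that step is the same as in the usual proof of Wald's identity.

## 5 CONCLUSION

Skipping an anchor saves one call and costs, on average, at most the expected accepted length there. This proves safety up to expected length one and bounds the harm beyond it. One rank-two family shows both that harm is possible immediately above one and that it can grow linearly in the cap.

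## 6 LIMITATIONS

We inherit the fixed target path, fixed cap, full-prefix commitment and unit call cost. The examples use constructed representations and say nothing about trained heads or latency. We do not reprove the source paper's nesting bound or exact safety test, for which its value functions remain useful. Our union bound is weaker than its perturbation lemma by a factor of $K$. This does not affect either theorem, and the logits in Theorem 1 remain $O(\log N)$.

## REFERENCES

Anonymous. When better drafts cost more verification: Safety boundaries for multi-token drafting. Submission to ICLR 2027, 2026.

József Békési, Gábor Galambos, Ulrich Pferschy, and Gerhard J. Woeginger. Greedy algorithms for on-line data compression. *Journal of Algorithms*, 25(2):274–289, 1997.

Charlie Chen, Sebastian Borgeaud, Geoffrey Irving, Jean-Baptiste Lespiau, Laurent Sifre, and John Jumper. Accelerating large language model decoding with speculative sampling. arXiv:2302.01318, 2023.

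Jyrki Katajainen and Timo Raita. An analysis of the longest match and the greedy heuristics in text encoding. *Journal of the ACM*, 39(2):281–294, 1992.

Yaniv Leviathan, Matan Kalman, and Yossi Matias. Fast inference from transformers via speculative decoding. In *Proceedings of the 40th International Conference on Machine Learning*, pp. 19274–19286, 2023.

Yunxiao Zhao and Changxiao Cai. Training parallel speculative draft models by directly minimizing expected decoding rounds. arXiv:2610.10411, 2026.

**Appendix roadmap.** Appendix A defines the readout family (A.1) and proves Theorem 1 (A.2) and Theorem 2(ii) (A.3). Appendix B records two further consequences that neither theorem needs.

## A ONE READOUT FAMILY FOR BOTH COUNTEREXAMPLES

### A.1 THE FAMILY AND ITS RANK

Fix $K\ge2$, a period $P\ge3$, real numbers $u,v$ and a weight $\theta>0$. The *phase* of anchor $a$ is $a\bmod P$. Let $x_a=u$ at phase one and $x_a=v$ elsewhere. Let $y_a=1$ at phase zero and $y_a=0$ elsewhere. On the vocabulary $\{0,1\}$, take zero biases and

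$$h_a=(x_a-1,\ y_a,\ 1),\qquad
W=\begin{pmatrix}0&0\\0&0\\0&1\end{pmatrix},\qquad
\Omega=\begin{pmatrix}1&0\\0&1\\0&0\end{pmatrix},\qquad
\Gamma_j=\begin{pmatrix}0&0&1\\0&0&\theta_j\end{pmatrix},$$

where $\theta_1=\theta$ and $\theta_j=0$ for $j\ge2$.

The target does not depend on $\theta$. Its logits are $h_aW=(0,1)$, so its greedy token is always $1$. By (1), $z_j(h_a)=(0,\ x_a+\theta_jy_a)$, and hence

$$\operatorname{logit}p_{a,j}=x_a+\theta_jy_a. \tag{6}$$

Increasing $\theta$ raises the first head's match probability at phase zero and changes no other entry.

The matrix $\Omega$ has rank two. The two-row matrix $[\Gamma_1\ \cdots\ \Gamma_K]$ contains the independent columns $(1,\theta)^\top$ and $(1,0)^\top$, and multiplying it by $\Omega$ only appends a zero row. Thus (2) holds for every $\theta>0$.

### A.2 PROOF OF THE SEPARATION

*Proof of Theorem 1.* Take $P=K+2$, $M=nP$ and

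$$\lambda=\log(8KM^2),\qquad u=\lambda,\qquad v=-2\lambda,\qquad\theta_{\rm old}=\lambda,\qquad\theta_{\rm new}=3\lambda. \tag{7}$$

Appendix A.1 gives dominance and the rank condition.

**Argmax proposals.** By (6), the old log-odds are positive exactly at phase one. The new log-odds are also positive for the first head at phase zero. In each period the runs therefore move as follows:

$$\text{old: }\ 0\to1\to K+2,\qquad\qquad\text{new: }\ 0\to2\to3\to\cdots\to K+2.$$

No step passes $M$, so the cap $H_a$ shortens none of them. A period costs $2$ old calls and $K+1$ new calls. Adding prefill gives the stated counts, whose ratio lies between $(K+1)/3$ and $(K+1)/2$.

**Sampled proposals.** Every log-odds has absolute value at least $\lambda$, so each sampled draft differs from the argmax draft with probability at most $e^{-\lambda}$. There are $KM$ drafts over all anchors. If none differs, the sampled run is the argmax run. Otherwise their call counts differ by at most $M$. Hence

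$$|J(p_i)-C_i|\le M\cdot KM\,e^{-\lambda}=\tfrac18.\qquad∎$$

### A.3 PROOF THAT THE THRESHOLD IS SHARP

*Proof of Theorem 2(ii).* Choose $s\in(0,1)$ with $1<s+s^2<\gamma$, and write $s+s^2=1+4\varepsilon$, so that $0<\varepsilon<1/4$. Take $P=M=4$, $u=\operatorname{logit}s$ and $v=\operatorname{logit}\varepsilon$. The usable drafts are:

- the first draft at anchor $0$, whose match probability $t$ increases strictly with $\theta$;
- two drafts at anchor $1$, each with match probability $s$;
- at most three others, namely $(0,2)$, $(2,1)$ and, if $K\ge3$, $(0,3)$, each with match probability $\varepsilon$.

For every $\theta$ we have $S(1)=1+4\varepsilon<\gamma$, and $S(a)\le1+2\varepsilon$ at the other anchors.

Condition on the first draft at anchor $0$. If it fails, the run visits anchor $1$ and accepts at least $1+4\varepsilon$ drafts in expectation. If it matches, the run skips anchor $1$ and accepts at most $1+3\varepsilon$ drafts in expectation. Neither conditional expectation depends on $t$. By (3), $J$ is therefore strictly increasing in $t$.

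Passing from $\theta=1$ to $\theta=2$ is thus a harmful root improvement within the stratum (2). None of the probabilities used depends on $K$. ∎

## B TWO FURTHER CONSEQUENCES

**The worst-case ratio is $K$.** For $K\ge2$, use Appendix A.1 with $P=K+1$, $M=nP+1$ and the parameters (7). The old argmax run is

$$0\to1\to P+1\to2P+1\to\cdots\to M,$$

so $C_{\rm old}=n+2$. The new run visits every anchor below $M$ except the $n$ anchors of phase one, so $C_{\rm new}=1+M-n=nK+2$. The union bound of Appendix A.2 puts each sampled expectation within $1/8$ of its argmax count. The ratio tends to $K$ as $n\to\infty$. Together with (5), this shows that the supremum of $J(q)/J(p)$ over all lengths and all $q\ge p$ is exactly $K$, even within the stratum (2).

**The quantitative gain.** Theorem 7 of the source paper adds a margin to the safety claim. Let $d_p(a)$ be the probability that the $p$-run visits $a$. If $q\ge p$, $0\le\beta\le1$ and $S_p\le1-\beta$ everywhere, the margin is

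$$\Delta:=J(p)-J(q)\ \ge\ \beta G,\qquad G:=\sum_a d_q(a)\big(S_q(a)-S_p(a)\big).$$

This also follows from the block count. Put $X=\sum_aw(a)$. Then (4) gives $\beta X\le\Delta$. Each run advances exactly $M$ positions, so

$$\sum_ad_p(a)\big(1+S_p(a)\big)=M=\sum_ad_q(a)\big(1+S_q(a)\big).$$

Since $\sum_a(d_p(a)-d_q(a))=\Delta$ and $d_p(a)-d_q(a)\le w(a)$, we obtain

$$G=\sum_a\big(d_p(a)-d_q(a)\big)\big(1+S_p(a)\big)\le\Delta+(1-\beta)X.$$

Hence $\beta G\le\beta\Delta+(1-\beta)\Delta=\Delta$.
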